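\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\tr}{^{\top}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\title{\bf The price of variable deletion in iterated sure independence screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\footnotesize
\noindent Iterated sure independence screening (ISIS), in the form proposed by Fan, Samworth and Wu, may delete variables that it selected earlier. We determine how many iterations this can cost. We study Gaussian linear models in which $q$ correlated features are accompanied by independent noise features, the screening size is at least $2q$ but small relative to the sample size and dimension, and the SCAD penalty is tuned in its oracle range. With high probability, ISIS then follows a deterministic population path. We construct models with two active variables in which this path has length $2^{\Omega(q)}$, which is the largest possible up to the constant in the exponent. For exponentially many iterations, an active variable is recruited and immediately deleted. Over models with condition number at most $\kappa$ and at most $s$ active variables of equal magnitude, the worst-case length has exact order $\kappa\log s$, for all $s\ge2$ and all $\kappa$ above an absolute constant. If selected variables are never deleted, the population path has length at most $q$, and at most $2.4\sqrt\kappa$ when there are two active variables of equal magnitude. For fixed large dimension, the same paths govern logistic and Poisson regression.

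\vskip 3mm
\noindent{\bf Mathematics Subject Classification:} 62J07, 62J12, 68Q25.

\noindent{\bf Keywords and Phrases:} Condition number, feature screening, generalized linear models, lower bounds, variable deletion.
\end{abstract}

\section{Introduction}

When the number of features $p$ is far larger than the sample size $n$, it is common to rank the features by a cheap statistic and to fit a penalized model only to the best $d$ of them. A single ranking misses any active variable that is marginally unrelated to the response, so the ranking is repeated, conditionally on what has been found. Each repetition is a pass over all $p$ features. The number of iterations therefore governs the cost of the method.

\citet{FL08} introduced iterated sure independence screening (ISIS) for the linear model. Their selected set only grows, so there are at most $d$ iterations. \citet{FSW09} extended ISIS to general loss functions and changed it in one further respect: the penalized fit is applied to old and new variables together, so that earlier selections can be deleted. They present this as an improvement even for least squares. In one of their simulations the new procedure finds all active variables in 91 of 100 runs, against 36 for the old one. It is iterated until the model is full or stops changing, and no bound on the number of iterations is given.

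The closest theory is due to \citet{ZJL18}. Suppose that the sparse eigenvalues of the design lie in a fixed interval $[\mu_-,\mu_+]$. Under growth and tail conditions, they show that ISIS with deletion visits a model containing all active variables within a constant multiple of $\Var(Y)\mu_+^3/(\mu_-^4\beta_{\min}^2)$ iterations, where $\beta_{\min}$ is the smallest nonzero $|\beta_j|$. This quantity is at least of order $\kappa^3s$, with $\kappa=\mu_+/\mu_-$ and $s=\|\beta\|^2/\beta_{\min}^2$. We know of no published lower bound for the procedure.

Slow examples are known for other methods. \citet{FKT15} lead forward selection through many inactive variables, one per step. Exponential examples exist for the simplex method \citep{KM72}, the Lasso path \citep{MY12} and Wolfe's algorithm \citep{DHR20}. These methods admit one variable at a time, and the examples exploit the order of admission. With a generous screening size, ISIS leaves no such order to exploit. It recruits \emph{every} variable that is partially correlated with the response, including at least one missing active variable, and then refits exactly.

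Our aim is to show that deletion can make ISIS slow even in this favorable situation. The design is Gaussian, with $q$ correlated features and $p-q$ independent noise features. In Section~\ref{sec:path} we show that ISIS follows a deterministic population path when $d\ge2q$, $n$ and $p$ are large enough, and the SCAD penalty is tuned in its oracle range. Let $\tau$ be the number of iterations that this path needs to contain all active variables. We prove the following.
\begin{enumerate}
\item {\bf Exponentially many iterations.} Always $\tau<2^q$. For every $m$ there is a model $Y=X_1+X_2+\epsilon$ with $q\le27m+2$ and $\tau\ge2^{m+1}-1$ (Theorem~\ref{thm:exp}).
\item {\bf The exact order in the condition number.} Always $\tau<\kappa(1+\log s)+1$, where $\kappa$ is the condition number of the correlated features. For every integer $s\ge2$ and all $\kappa$ above an absolute constant, there is a model with $\tau\ge c\kappa\log s$ (Theorem~\ref{thm:kappa}).
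\item {\bf Deletion is the cause.} If selected variables are never deleted, the population path needs at most $q$ iterations, and at most $2.4\sqrt\kappa$ for two active variables of equal magnitude (Theorem~\ref{thm:nested}). In both of our constructions, the first two recruited sets already contain all active variables.
\end{enumerate}
Thus deletion changes the worst case from at most linear to exponential in $q$. With two equal signals, it at least squares the worst-case order in $\kappa$. A loss of acceleration has also been proved recently by \citet{KDG26}, for methods that minimize over subspaces formed from a limited memory of past iterations. The subspaces of ISIS are instead spanned by coordinates.

Both constructions prescribe the whole path first and produce the covariance matrix afterwards. This strategy is familiar from the study of Krylov methods \citep{GPS96}. The idea of making an algorithm run through a smaller instance twice comes from \citet{KM72} and \citet{DHR20}. The main new difficulty is that exponentially many partial covariances and regression coefficients must vanish exactly, although the covariance matrix has only $O(q^2)$ entries.

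\section{ISIS and its population path}\label{sec:path}

Let $(X_1,\ldots,X_q)\sim N(0,\Sigma)$ with $\Sigma$ positive definite. Let the \emph{noise features} $X_{q+1},\ldots,X_p$ and the error $\epsilon$ be independent $N(0,1)$ variables, independent of the first $q$ features. We observe $n$ independent copies of the features and of
\[
Y=\sum_{j\le q}\beta_jX_j+\epsilon .
\]
The active set $\cA=\supp\beta$ is nonempty. We write $\mu_-$ and $\mu_+$ for the extreme eigenvalues of $\Sigma$, and $\kappa=\mu_+/\mu_-$. Norms are Euclidean or spectral, and $\preceq$ is the positive semidefinite order.

\subsection{The procedure}

We use the procedure of \citet[Section 2.3]{FSW09} with their screening sizes. Start from $\hM_0=\emptyset$. Iteration $t$ has two steps.

In the \emph{recruitment} step, each $j\notin\hM_{t-1}$ receives as its utility the smallest average loss of a model with an intercept and the variables $\hM_{t-1}\cup\{j\}$. The set $\hA_t$ consists of the $k_t$ variables with the smallest utilities, where $k_1=\lfloor2d/3\rfloor$ and $k_t=d-|\hM_{t-1}|$ for $t\ge2$. Ties are broken at random.

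In the \emph{deletion} step, $\hM_t$ is the support of a global minimizer of the average loss plus $\sum_jp_\lambda(|b_j|)$, over an intercept and coefficients $b$ supported in $\hM_{t-1}\cup\hA_t$. Here $p_\lambda$ is the SCAD penalty of \citet{FL01} with $a=3.7$. We use only that it is nondecreasing, equals $\lambda x$ on $[0,\lambda]$, and equals $2.35\lambda^2$ on $[3.7\lambda,\infty)$.

The procedure stops when $|\hM_t|=d$ or $\hM_t=\hM_{t-1}$. The loss is squared error, except in Section~\ref{sec:glm}.

\subsection{The population path}

Define vectors in $\mathbb R^q$ and subsets of $\{1,\ldots,q\}$ by $b(0)=0$ and
\begin{equation}\label{eq:path}
\begin{gathered}
g(t)=\Sigma\{\beta-b(t)\},\qquad \cM_t=\supp b(t),\qquad \cV_t=\supp g(t),\\
b(t+1)=\arg\min\{(\beta-b)\tr\Sigma(\beta-b):\ \supp b\subseteq\cM_t\cup\cV_t\}.
\end{gathered}
\end{equation}
The normal equations say that $g(t+1)$ vanishes on $\cM_t\cup\cV_t$. In particular, $b(t)$ is the population least squares fit on $\cM_t$, and $g_j(t)$ is the partial covariance of $X_j$ and $Y$ given $X_{\cM_t}$. The excess risk is
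\begin{equation}\label{eq:risk}
E(t)=\{\beta-b(t)\}\tr\Sigma\{\beta-b(t)\}=g(t)\tr\beta .
\end{equation}
Let $\tau=\min\{t:\cA\subseteq\cM_t\}$. For $t<\tau$ we have $g(t)\ne0$, so $E(t+1)<E(t)$. The sets $\cM_0,\ldots,\cM_\tau$ are therefore distinct, and
\begin{equation}\label{eq:trivial}
\tau<2^q .
\end{equation}
From time $\tau$ onwards, $b(t)=\beta$.

\begin{theorem}\label{thm:sample}
There is an absolute constant $C$ with the following property. Let $1\le T\le\tau+1$. Choose $\Lambda\ge2$ so that the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$, $\|\beta\|\le\Lambda$, and every nonzero entry of $b(t)$ and $g(t)$, for $t\le T$, has modulus at least $1/\Lambda$. Suppose that $2q\le d\le p-q$ and $n\ge\Lambda^Cd\log p$, and that every regularization parameter used satisfies
\begin{equation}\label{eq:lambda}
\Lambda^C\sqrt{(\log p)/n}\le\lambda\le\Lambda^{-C}.
\end{equation}
Then, with probability at least $1-3Tqd/(p-q)$,
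\[
\hM_t=\cM_t\quad\text{and}\quad\cV_{t-1}\subseteq\hA_t\qquad(t=1,\ldots,T).
\]
The parameter $\lambda$ may depend on the data and on the iteration.
\end{theorem}

\begin{proof}
We define three events in terms of the deterministic sets in \eqref{eq:path}. Note that $\Var(Y)\le\Lambda^4$.

The first event is that, for every set of $d$ features together with $Y$, the centered sample covariance matrix lies between $1-\eta$ and $1+\eta$ times the true one, where $\eta=\Lambda^{-20}$. The singular values of an $(n-1)\times(d+1)$ standard Gaussian matrix lie within $\sqrt{d+1}+x$ of $\sqrt{n-1}$ with probability at least $1-2e^{-x^2/2}$ \citep[Theorem II.13]{DS01}. Taking $x^2=2(d+1)\log p$ and a union bound, the event fails with probability at most $2/p$ if $C$ is large.

For the second event, fix $t<T$. Let $b^\circ$ and $r$ be the coefficients and the residual vector of the sample least squares fit on $\cM_{t+1}$. Put $z_j=n^{-1}\sum_iX_{ij}r_i$, which is zero for $j\in\cM_{t+1}$. Suppose that $j$ is a noise feature or belongs to $(\cM_t\cup\cV_t)\setminus\cM_{t+1}$. Then the population residual of $X_j$ on $X_{\cM_{t+1}}$ is independent of $(Y,X_{\cM_{t+1}})$. Given these variables, $z_j$ is therefore centered normal with variance at most $\Lambda\|r\|^2/n^2$. The second event is that $|z_j|\le2\sqrt{\Lambda\log p}\,\|r\|/n$ for all such $t$ and $j$. It fails with probability at most $2T/p$.

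For the third event, fix $t<T$ and $j\le q$ outside $\cM_t\cup\cV_t$. The residual of $X_j$ on $X_{\cM_t}$ is independent of $(Y,X_{\cM_t})$. The utility of $j$ given $\cM_t$ is unchanged if $X_j$ is replaced by this residual and rescaled. It is thus exchangeable with the utilities of the $p-q$ noise features. The third event is that no such $j$ is among the best $d$ of these $p-q+1$ variables. It fails with probability at most $Tqd/(p-q+1)$.

Assume that all three events hold and that $\hM_t=\cM_t$. A variable in $\cV_t$ lowers the population residual variance by at least $\Lambda^{-3}$, and no other variable lowers it at all. Sample utilities are within $\eta\Lambda^4$ of their population values, so $\cV_t$ is ranked first. Since $k_{t+1}\ge q$, the third event shows that $\hA_{t+1}$ consists of $\cV_t$ and noise features.

It remains to show that $b^\circ$ is the penalized fit on $W=\cM_t\cup\hA_{t+1}$. By the first event, the population risk of $b^\circ$ exceeds that of $b(t+1)$ by at most $3\eta\Lambda^4$. Hence $|b_j^\circ|\ge1/(2\Lambda)$ on $\cM_{t+1}$. Also $\|r\|^2\le2n\Lambda^4$, so the second event and \eqref{eq:lambda} give $|z_j|<\lambda/(4\Lambda)$ on $W$. With the intercept profiled out, moving from $b^\circ$ to $b^\circ+h$ increases the objective by at least
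\begin{equation}\label{eq:oracle}
\sum_{j\in W}\Bigl\{\frac{h_j^2}{2\Lambda}-2|z_j||h_j|+p_\lambda(|b_j^\circ+h_j|)-p_\lambda(|b_j^\circ|)\Bigr\}.
\end{equation}
Every term with $h_j\ne0$ is positive. For $j\notin\cM_{t+1}$, the linear term is dominated by the penalty if $|h_j|\le\lambda$, and by the quadratic term otherwise. For $j\in\cM_{t+1}$, the penalty does not change if $|h_j|\le1/(4\Lambda)$, and otherwise the quadratic term exceeds $2.35\lambda^2$. Thus $\hM_{t+1}=\cM_{t+1}$. The stopping rule does not apply before iteration $\tau+1$, because $\cM_0,\ldots,\cM_\tau$ are distinct and have fewer than $d$ elements.
\end{proof}

For fixed $(\Sigma,\beta)$, the theorem applies with probability tending to one whenever $d\ge2q$, $d=o(p)$, $d\log p=o(n)$, $\lambda\to0$ and $n\lambda^2/\log p\to\infty$. ISIS then stops at iteration $\tau+1$ with the true model. Every deletion along the way is correct for the working model in which it is made, so the delays found below are not caused by bias or by poor tuning.

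\subsection{Generalized linear models}\label{sec:glm}

The same path arises for likelihood losses. The reason is the proportionality of regression coefficients under Gaussian designs, due to \citet{LD89}.

\begin{proposition}\label{prop:glm}
Let $Y$ follow the logistic or Poisson log-linear model with linear predictor $\xi=\sum_{j\le q}\beta_jX_j$, and run ISIS with the negative log-likelihood loss. Fix $\Sigma,\beta,p,d$ and $T\le\tau+1$, with $2q\le d\le p-q$. If $\lambda\to0$ and $\sqrt n\lambda\to\infty$, the conclusion of Theorem~\ref{thm:sample} holds with probability at least $1-Tqd/(p-q)-o(1)$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Let $\psi$ be the cumulant function. On any set $W$ of features, the population risk is smooth and coercive, with positive definite Hessian. Let $\xi_W$ be the linear projection of $\xi$ on $X_W$. Write a candidate linear predictor as $c_0+c\,\xi_W+\zeta$, where $\zeta$ is a linear function of $X_W$ uncorrelated with $\xi_W$. Then $\zeta$ is independent of $(\xi_W,\xi)$, and hence of $(\xi_W,Y)$. By Jensen's inequality, $\zeta=0$ at the minimum. If $\xi_W\neq0$ then $c\ne0$, since Stein's identity gives $\Cov(Y,\xi_W)=\mathbb E\psi''(\xi)\Var(\xi_W)>0$.

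The population fit on $W$ therefore has the same support as the least squares fit. In particular, adding $j$ to $\cM_t$ lowers the population risk exactly when $j\in\cV_t$. There are finitely many models, and their sample utilities converge. The exchangeability argument is unchanged, so recruitment proceeds as in Theorem~\ref{thm:sample}.

The penalty tends to zero uniformly, so by convexity of the loss the penalized fit is consistent for the population fit on $W$. Near that point the sample Hessian is bounded below with probability tending to one. The scores at the maximum likelihood fit on $\cM_{t+1}$ are $O_P(n^{-1/2})=o_P(\lambda)$. The argument at \eqref{eq:oracle} now applies with different constants.
\end{proof}

\section{Exponentially many iterations}\label{sec:exp}

We regard functions on the times $\{0,\ldots,T\}$ as column vectors. The constant function is $\one$, and $\one_I$ is the indicator of a time or a set of times $I$. The matrices $P_0$ and $P_1$ are the coordinate projections onto the even and the odd times.

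\subsection{Prescribing a path}

Call a pair $(g,b)$ of functions of time \emph{admissible} if $b(0)=0$ and, for every $t<T$,
\[
(g(t),b(t))\ne(0,0)\ \Rightarrow\ g(t+1)=0,\qquad
(g(t),b(t))=(0,0)\ \Rightarrow\ b(t+1)=0 .
\]
Every variable has an admissible history along \eqref{eq:path}. The next lemma is a converse. Its formula for $\Sigma$ is a multiple-secant formula of the type used in quasi-Newton methods \citep{SC83}.

\begin{lemma}\label{lem:real}
Let $(g_j,b_j)$, $j=1,\ldots,q$, be admissible pairs, let $\beta\in\mathbb R^q$, and put $e_j=\beta_j\one-b_j$. Suppose that $K=\sum_jg_je_j\tr$ is symmetric and that, for some $a_1,a_2>0$,
\begin{equation}\label{eq:dom}
\sum_je_je_j\tr\preceq a_1K,\qquad\sum_jg_jg_j\tr\preceq a_2K .
\end{equation}
Then there is a matrix $\Sigma$ with eigenvalues in $[1/(2a_1),\,2a_2+1/(2a_1)]$ whose population path has entries $b_j(t)$ and $g_j(t)$ for all $t\le T$. If $K$ is positive semidefinite and its range contains every $e_j$ and $g_j$, then \eqref{eq:dom} holds for some $a_1,a_2$.
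\end{lemma}

\begin{proof}
The last assertion is immediate. Let $G$ and $H$ have rows $g_j\tr$ and $e_j\tr$, so that $K=G\tr H$. Let $K^+$ be the pseudo-inverse of $K$ and $\Pi$ the orthogonal projection onto the range of $H$. Put
\[
\Sigma=GK^+G\tr+\{a_2+1/(2a_1)\}(I-\Pi).
\]
By \eqref{eq:dom}, the rows of $G$ lie in the range of $K$, so $\Sigma H=G$. Also $\|GK^+G\tr\|\le a_2$, which gives the upper eigenvalue bound.

For the lower bound, write $v=Hc+w$ with $\Pi w=0$, and put
\[
z=(K^+)^{1/2}G\tr v=K^{1/2}c+(K^+)^{1/2}G\tr w .
\]
Then $\|Hc\|\le\sqrt{a_1}\|K^{1/2}c\|\le\sqrt{a_1}(\|z\|+\sqrt{a_2}\|w\|)$. Consequently
\[
\|v\|^2\le2a_1\|z\|^2+(2a_1a_2+1)\|w\|^2=2a_1v\tr\Sigma v .
\]

The identity $\Sigma H=G$ says that $g(t)=\Sigma\{\beta-b(t)\}$. By admissibility, $b(t+1)$ is supported in $\supp b(t)\cup\supp g(t)$, and $g(t+1)$ vanishes on this set. These are the normal equations for \eqref{eq:path}.
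\end{proof}

For a small example, take $T=2$, $\beta=(1,1,0,0)\tr$, $b_1=b_2=0$ and
\begin{gather*}
g_1=(3,0,1)\tr,\quad g_2=(0,2,0)\tr,\quad g_3=(1,0,0)\tr,\quad g_4=(0,1,0)\tr,\\
b_3=(0,1,2)\tr,\quad b_4=(0,0,1)\tr .
\end{gather*}
Then $K(t,u)=3-\max(t,u)$, which is positive definite. The first iteration recruits variables 1 and 3 and deletes 1. The second recruits 2 and 4 and deletes 2. In this example a new inactive variable is spent on each iteration. To obtain an exponential path, we must reuse them.

\subsection{Doubling the length of a path}

\begin{theorem}\label{thm:exp}
For every $m\ge1$ there is a positive definite matrix $\Sigma$ of order $q\le27m+2$ such that the following holds for $\beta=(1,1,0,\ldots,0)\tr$. For every $t\le2^{m+1}-2$, the model $\cM_t$ contains neither active variable, while $1\in\cV_t$ if $t$ is even and $2\in\cV_t$ if $t$ is odd. In particular, $\tau\ge2^{m+1}-1$.
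\end{theorem}

\begin{proof}
Let $T$ be even. A \emph{scheme} on $\{0,\ldots,T\}$ consists of a positive semidefinite matrix $K$ with positive diagonal $E(t)=K(t,t)$, and a finite list of admissible pairs $(g_j,b_j)$, such that
\begin{description}
\item[(S1)] $E\one\tr-K=\sum_jg_jb_j\tr$;
\item[(S2)] the range of $K$ contains every $g_j$, every $b_j$, and the space
\[
U=\operatorname{span}\{\one_0,\ \one_T,\ P_0\one,\ P_1\one,\ P_0E,\ P_1E\}.
\]
\end{description}
Given a scheme, let its pairs be inactive variables. Add two variables with coefficient 1 and admissible histories $(P_0E,0)$ and $(P_1E,0)$. By (S1), the matrix of Lemma~\ref{lem:real} is $K$, and by (S2) the lemma applies. The resulting path has the required properties up to time $T$.

For $T=0$, the matrix $K=(1)$ with no pairs is a scheme. It therefore suffices to turn a scheme on $\{0,\ldots,T\}$ into one on $\{0,\ldots,2T+2\}$ by adding at most 27 pairs.

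\medskip\noindent\emph{Step 1: the new matrix.}
Write $K(t,u)=\langle\rho_t,\rho_u\rangle$ for vectors $\rho_t$ spanning a Euclidean space $\cH$. The map $v\mapsto\langle v,\rho_\cdot\rangle$ is a bijection from $\cH$ onto the range of $K$. Let $\cH_U$ be the preimage of $U$, and decompose
\[
\rho_t=y_t+z_t,\qquad y_t\perp\cH_U,\quad z_t\in\cH_U .
\]
Put $Z(t,u)=\langle z_t,z_u\rangle=\langle\rho_t,z_u\rangle$. The rows and columns of $Z$ lie in $U$. Since every $b_j(0)=0$, (S1) gives $K(\cdot,0)=E\in U$. Hence $\rho_0=z_0$ and $Z(\cdot,0)=E$. By the Cauchy--Schwarz inequality, $E(t)\le E(0)$. Put $c_0=E(0)+1$.

The new times consist of a first copy $t'=t$ of the old times, a pause $*=T+1$, and a second copy $t''=t+T+2$. Both copies preserve parity. For a function $f$ of the old times, let $f'$ and $f''$ denote $f$ placed on the first or the second copy and extended by zero. Define vectors in $\cH_U^\perp\oplus\cH_U\oplus\cH_U\oplus\mathbb R$ by
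\[
r_{t'}=(y_t,z_t,z_0,1),\qquad r_*=(0,0,z_0,1),\qquad r_{t''}=(y_t,0,z_t,0).
\]
The two copies share the component $y_t$, but each has its own version of $z_t$. The Gram matrix $\widetilde K$ of these vectors is
\[
\begin{array}{c|ccc}
 &u'&*&u''\\ \hline
t'&K(t,u)+c_0&c_0&K(t,u)-Z(t,u)+E(u)\\
{*}&c_0&c_0&E(u)\\
t''&K(t,u)-Z(t,u)+E(t)&E(t)&K(t,u)
\end{array}
\]
and its diagonal is $\widetilde E=(E+c_0\one)'+c_0\one_*+E''>0$.

\medskip\noindent\emph{Step 2: its range.}
The range of $\widetilde K$ consists of the linear functionals of $r_\cdot$. The second component gives every $f'$ with $f\in U$. The fourth gives $\one'+\one_*$, and hence $\one_*$. The third gives $f''+f(0)(\one'+\one_*)$, and hence $f''$, for $f\in U$. So the range contains
\[
\cU=\{f'+c\one_*+h'':\ f,h\in U,\ c\in\mathbb R\}.
\]
The six functions that span the new space $U$ all lie in $\cU$. Using the first component as well, the range contains $f'+f''$ for every $f$ in the range of $K$.

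\medskip\noindent\emph{Step 3: the old pairs.}
Replace each old pair by $(g_j'+g_j'',\,b_j'+b_j'')$. It is admissible, because both functions vanish at the pause and $b_j(0)=0$. By Step 2, both functions lie in the range of $\widetilde K$. Together these pairs contribute $E(t)-K(t,u)$ to each of the four large blocks. What remains of $\widetilde E\one\tr-\widetilde K$ is
\begin{equation}\label{eq:rem}
\begin{array}{c|ccc}
 &u'&*&u''\\ \hline
t'&0&E(t)&Z(t,u)+c_0-E(u)\\
{*}&0&0&c_0-E(u)\\
t''&Z(t,u)-E(t)&0&0
\end{array}
\end{equation}
The matrix $K$ has cancelled, and all rows and columns of \eqref{eq:rem} lie in $\cU$. We must write \eqref{eq:rem} as a sum of at most 27 terms $gb\tr$, with $(g,b)$ admissible and $g,b\in\cU$.

\medskip\noindent\emph{Step 4: the new pairs.}
We use the following device. Let $I$ be an interval of positive times with $\one_I\in\cU$, and let $g,b\in\cU$. Suppose that $b$ vanishes outside $I$. Suppose also that $g$ is never nonzero at two consecutive times, is nonzero just before $I$, and vanishes on $I$ and at the time following $I$, if there is one. Then
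\begin{equation}\label{eq:twin}
gb\tr=g(b+\omega\one_I)\tr+g(-\omega\one_I)\tr ,
\end{equation}
and both pairs on the right are admissible for large $\omega$.

Choose a basis $(\phi_i)$ of $U$ from among its six spanning functions. Each $\phi_i$ is supported on times of one parity, and its last nonzero time is $0$, $T-1$ or $T$.

The first block row of \eqref{eq:rem} equals $\sum_i\phi_i'\psi_i\tr$, where the $\psi_i$ are linear combinations of its rows. Thus $\psi_i\in\cU$, and $\psi_i$ vanishes on the first copy. Apply \eqref{eq:twin} to each term, with $I$ the set of all times after the last nonzero time of $\phi_i'$. We have $\one_I\in\cU$ because $\one,\one_0,\one_T\in U$. This uses at most 12 pairs.

The middle row is given by the single pair $(\one_*,(c_0\one-E)'')$. It is admissible because $c_0>E(u)$ for all $u$.

The last block row is zero if $T=0$. Otherwise it equals $\sum_i\phi_i''(\chi_i')\tr$ with $\chi_i\in U$, and $\chi_i(0)=0$ because $Z(\cdot,0)=E$. Rewrite it as
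\[
\sum_i(\phi_i''+\one_{0'})(\chi_i')\tr-\one_{0'}\Bigl(\sum_i\chi_i'\Bigr)\tr .
\]
Apply \eqref{eq:twin} to each of these terms with $I=\{1',\ldots,T'\}$, which is followed by the pause. This uses at most 14 pairs, and completes the new scheme.
\end{proof}

Theorem~\ref{thm:exp} and \eqref{eq:trivial} show that the worst case is $2^{\Theta(q)}$. To state the consequence for the actual procedure, fix $d\ge58$ and take $m=\lfloor(d-4)/54\rfloor$, so that $2q\le d$. Let $n,p\to\infty$ with $\log p=o(n)$, $\lambda\to0$ and $n\lambda^2/\log p\to\infty$. By Theorem~\ref{thm:sample}, with probability tending to one, ISIS runs for at least $2^{(d-4)/54}-2$ iterations without retaining either active variable. Yet $\cA\subseteq\hA_1\cup\hA_2$. A larger screening size does not help, as long as $d=o(p)$ and $d\log p=o(n)$. By Proposition~\ref{prop:glm}, the same designs delay logistic and Poisson regression for the same number of iterations.

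\section{Dependence on the condition number}\label{sec:kappa}

We now ask how slow ISIS can be when collinearity is limited. Recall that $\|\beta\|^2/\beta_{\min}^2$ equals $|\cA|$ when the active coefficients have equal magnitude.

\subsection{With deletion}

\begin{theorem}\label{thm:kappa}
\begin{enumerate}
\item[(i)] If $\Sigma$ has condition number at most $\kappa$ and $\|\beta\|^2\le s\beta_{\min}^2$, then $\tau<\kappa(1+\log s)+1$.
\item[(ii)] There are absolute constants $c,C,\kappa_0>0$ such that, for every $\kappa\ge\kappa_0$ and every integer $s\ge2$, there is a model with condition number at most $\kappa$ and at most $s$ active variables, all with coefficient 1, for which
\[
\tau>T\ge c\kappa\log s,\qquad\cA\subseteq\cV_0\cup\cV_1,\qquad q\le s+C\kappa\log s .
\]
Here $T$ is an integer for which one may take $\Lambda=C\kappa s$ in Theorem~\ref{thm:sample}. For $s=2$ there are exactly two active variables.
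\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
This is the usual analysis of steepest descent. The vector $b(t)+g(t)/\mu_+$ is feasible in \eqref{eq:path}, so $E(t+1)\le E(t)-\|g(t)\|^2/\mu_+$. By \eqref{eq:risk}, $\|g(t)\|\ge E(t)/\|\beta\|$. Together with $E(0)\le\mu_+\|\beta\|^2$, this gives $E(t)\le\mu_+\|\beta\|^2/(t+1)$. In particular, $E(\lceil\kappa\rceil-1)\le\mu_-\|\beta\|^2$.

We also have $\|g(t)\|^2\ge\mu_-E(t)$, so $E(t+1)\le(1-1/\kappa)E(t)$. After $\lfloor\kappa\log s\rfloor+1$ further iterations, $E<\mu_-\beta_{\min}^2$. This is impossible if an active variable is missing.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix integers $h\ge1$ and $N\ge2$, with $N$ even, and put $T=hN$. We construct a path of length greater than $T$, with $2(2^h-1)$ active variables and condition number $O(N)$. For matrices, $A\lesssim B$ means $A\preceq CB$ with an absolute constant $C$.

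\medskip\noindent\emph{Step 1: the matrix $K$.}
For integers $i\ge0$, put
\[
\rho=2^{-1/N},\qquad E_i=2^{(T-i)/N},\qquad w_i=E_i-E_{i+1},\qquad\delta_i^2=w_i+w_{i+1}.
\]
Define functions of $u\in\{0,\ldots,T\}$ by $F_i(u)=E_{\max(i,u)}$. Let $F$ be the matrix with columns $F_0,\ldots,F_T$, and let $D=\operatorname{diag}(E_0,\ldots,E_T)$ and $J=P_0-P_1$. Then
\[
F=\sum_{i\ge0}w_i\one_{\le i}\one_{\le i}\tr=D^{1/2}RD^{1/2},\qquad R(t,u)=\rho^{|t-u|/2}.
\]
The eigenvalues of the autoregressive correlation matrix $R$ lie between $(1-\sqrt\rho)/(1+\sqrt\rho)$ and its reciprocal, which is at most $7N$. Hence
\begin{equation}\label{eq:F1}
D\preceq7NF,\qquad FD^{-1}F\preceq7NF .
\end{equation}
If $S$ is a set of times at mutual distances at least $N$, then
\begin{equation}\label{eq:F2}
\sum_{i\in S}F_iF_i\tr/E_i\preceq6F .
\end{equation}
Indeed, the vectors $F^{-1/2}F_i/\sqrt{E_i}$ have Gram matrix $R_{SS}$, whose row sums are less than 6.

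Obtain $F^\circ$ from $F$ by setting to zero row 0, column 0, and all entries with $|t-u|\le2$. Define
\[
K=F+\theta JF^\circ J,\qquad\theta=1/(84N).
\]
Removing row and column 0 from $F$ leaves a matrix that dominates $F/2-D$. The band removed next is dominated by $5D$. So $F^\circ\succeq F/2-6D$, and \eqref{eq:F1} gives $K\succeq(F+\theta JFJ)/2$. Therefore
\begin{equation}\label{eq:K}
F\lesssim K,\qquad F+JFJ+D\lesssim NK .
\end{equation}
Moreover, $\|D^{-1/2}(F-F^\circ)D^{-1/2}\|\le5+2(1-\rho)^{-1/2}=O(\sqrt N)$. With \eqref{eq:F1}, this yields
\begin{equation}\label{eq:F3}
F^\circ D^{-1}F^\circ\lesssim N(F+D).
\end{equation}

\medskip\noindent\emph{Step 2: the variables.}
Partition the nonnegative integers into $2h$ blocks. For $0\le\ell<h$ and $\sigma\in\{0,1\}$, one block $B$ consists of the integers of parity $\sigma$ in $[\ell N,(\ell+1)N)$, with the upper limit removed when $\ell=h-1$. Put $i_B=\max B$ for finite blocks and $i_B=T$ for the two infinite ones. Put $n_B=2^{h-1-\ell}$ and $f_B=F_{i_B}/E_{i_B}$. Then
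\begin{equation}\label{eq:block}
n_B\le E_{i_B},\qquad\sum_{i\in B}\delta_i^2\le2n_B .
\end{equation}
Let $\gamma_i$ be the indicator of the times $t\le i$ with $t\equiv i\pmod2$. There are three kinds of variables.

(a) For each block $B$, take $n_B$ active variables with coefficient 1 and
\[
g=n_B^{-1}\sum_{i\in B}\delta_i^2\gamma_i,\qquad b=\one-f_B .
\]
Here $g$ is nonzero exactly at the times $t\le i_B$ of parity $\sigma$, and $b$ is nonzero exactly after $i_B$. The pair is admissible. For the infinite blocks, $b=0$ throughout.

(b) For $0\le i<T$, with $B$ the block containing $i$, take an inactive variable with
\[
g=\delta_i\gamma_i,\qquad b=\delta_if_B-(F_i-F_{i+2})/\delta_i .
\]
We have $b(u)=0$ for $u\le i$ and $b(u)=\delta_if_B(u)>0$ for $u\ge i+2$. Also $\delta_ib(i+1)\ge\rho\delta_i^2-w_{i+1}=\rho w_{i+1}>0$. So the pair is admissible. For $i\ge T$, the same formula gives $b=0$.

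(c) For $1\le v\le T$ and $\sigma\in\{0,1\}$, put $\alpha_v=(E_v/N)^{1/2}$ and take an inactive variable with
\[
g=(-1)^\sigma\alpha_v\one_{v-1}-(\theta/\alpha_v)P_\sigma JF^\circ J\one_v,\qquad b=\alpha_v\one_v .
\]
The second term of $g$ lives on one parity and vanishes within distance 2 of $v$, so the pair is admissible. These variables are selected at time $v$ and deleted at the next iteration.

We now sum $g_je_j\tr$. The terms containing $f_B$ cancel between (a) and (b), and these two kinds contribute
\[
\sum_{i\ge0}\gamma_i(F_i-F_{i+2})\tr=F,
\]
since row $t$ telescopes to $F_t\tr$. In (c), the terms containing $\one_{v-1}$ cancel between the two values of $\sigma$, leaving $\theta JF^\circ J$. The total is $K$.

\medskip\noindent\emph{Step 3: the condition number.}
First consider $\sum_je_je_j\tr$. By \eqref{eq:F2} and \eqref{eq:block}, kind (a) contributes $\sum_Bn_Bf_Bf_B\tr\preceq12F$. The terms $\delta_if_B$ in (b) contribute at most twice as much. For the other terms in (b), we have $F_i-F_{i+2}=w_i\one_{\le i}+w_{i+1}\one_{\le i+1}$, so the Cauchy--Schwarz inequality gives
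\[
\sum_i(F_i-F_{i+2})(F_i-F_{i+2})\tr/\delta_i^2\preceq2F .
\]
Kind (c) contributes at most $2D/N\preceq14F$. Thus $\sum_je_je_j\tr\lesssim F\lesssim K$.

Next consider $\sum_jg_jg_j\tr$. Kind (b) contributes at most
\[
\sum_{i\ge0}\delta_i^2\gamma_i\gamma_i\tr\preceq2\sum_\sigma P_\sigma FP_\sigma=F+JFJ .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:block}, kind (a) contributes at most twice this bound. By \eqref{eq:F3}, the contribution of kind (c) is
\[
\lesssim D/N+\theta^2N\sum_\sigma P_\sigma F^\circ D^{-1}F^\circ P_\sigma\lesssim F+JFJ+D .
\]
Hence $\sum_jg_jg_j\tr\lesssim NK$, by \eqref{eq:K}. Lemma~\ref{lem:real} applies with $a_1=O(1)$ and $a_2=O(N)$. It gives a matrix $\Sigma$ with condition number at most $C_0N$, for an absolute constant $C_0$.

\medskip\noindent\emph{Step 4: the parameters.}
Take $\kappa_0=2C_0$, $N=2\lfloor\kappa/(2C_0)\rfloor$ and $h=\lfloor\log_2(s/2+1)\rfloor$. There are $2(2^h-1)\le s$ active variables and $3T$ inactive ones. The active variables of the infinite blocks are missing up to time $T$, so $\tau>T=hN\ge c\kappa\log s$. Every active variable has $g(0)\ne0$ or $g(1)\ne0$.

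Finally, $1\le E_t\le s$ for $t\le T$, and $1-\rho$ is of order $1/N$. The formulas in Step 2 then show that every nonzero entry of $g$ or $b$ has modulus at least $c/(Ns)$. The eigenvalues of $\Sigma$ lie in $[c,CN]$ and $\|\beta\|\le\sqrt s$, which gives the claim about $\Lambda$.
\end{proof}

Since $\Lambda$ is polynomial in $\kappa$ and $s$, this example needs only a polynomial sample size. For instance, take $s=2$, $d=2q$, $p=n$ and $\kappa=n^{c'}$ for a small absolute constant $c'>0$. With $\lambda$ as in \eqref{eq:lambda}, ISIS needs at least of order $n^{c'}$ iterations to retain either of two unit signals, with probability tending to one.

\subsection{Without deletion}

To isolate the effect of deletion, consider any population path in which $g(t)$, $\cV_t$ and $b(t+1)$ are defined as in \eqref{eq:path}, but $\cM_0=\emptyset$ and
\begin{equation}\label{eq:nested}
\cM_t\cup\supp b(t+1)\subseteq\cM_{t+1}\subseteq\cM_t\cup\cV_t .
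\end{equation}
New recruits with coefficient zero may still be rejected. A variable that has been selected is kept. The identity \eqref{eq:risk} remains valid, and $\tau$ is defined as before.

\begin{theorem}\label{thm:nested}
Under \eqref{eq:nested}, with $s=\|\beta\|^2/\beta_{\min}^2$,
\[
\tau\le\min\Bigl\{q,\ \sqrt{|\cA|\,\kappa\,(2+\log s)}\Bigr\}.
\]
If all recruits are kept, so that $\cM_{t+1}=\cM_t\cup\cV_t$, then also $\tau\le|\cA|$.
\end{theorem}

\begin{proof}
The models increase strictly until time $\tau$, so $\tau\le q$. For $t<\tau$, \eqref{eq:risk} shows that $\cV_t$ contains a missing active variable. This proves the last assertion, by an argument familiar from \citet{CL95}.

Because the models are nested, the increments $b(t+1)-b(t)$ are orthogonal in the inner product defined by $\Sigma$. Their squared norms are $\Delta_t=E(t)-E(t+1)$. Bessel's inequality gives, for every $j$,
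\[
\sum_{t<\tau}\{g_j(t)-g_j(t+1)\}^2/\Delta_t\le\Sigma_{jj}\le\mu_+ .
\]
Since $g_j(t)g_j(t+1)=0$, summing over $\cA$ yields
\begin{equation}\label{eq:bessel}
\sum_{t<\tau}\|g_\cA(t)\|^2/\Delta_t\le|\cA|\mu_+ .
\end{equation}
On the other hand, $E(t)\le\|g_\cA(t)\|\,\|\beta_{\cA\setminus\cM_t}\|$ and $\mu_-\|\beta_{\cA\setminus\cM_t}\|^2\le E(t)$. Thus $\|g_\cA(t)\|^2\ge\varphi(E(t))$, where $\varphi(x)=\max(\mu_-x,\,x^2/\|\beta\|^2)$. We have $E(t)\ge\mu_-\beta_{\min}^2$ for $t<\tau$. Bounding the last term separately,
\[
\sum_{t<\tau}\frac{\Delta_t}{\varphi(E(t))}\le\frac1{\mu_-}+\int_{\mu_-\beta_{\min}^2}^\infty\frac{dx}{\varphi(x)}=\frac{2+\log s}{\mu_-}.
\]
Multiplying by \eqref{eq:bessel} and applying the Cauchy--Schwarz inequality completes the proof.
\end{proof}

For two active variables of equal magnitude, the population results can be summarized as follows.
\begin{center}
\begin{tabular}{|l|cc|}
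\hline
Worst-case $\tau$ & in terms of $q$ & in terms of $\kappa$\\
\hline
All recruits kept & $\le2$ & $\le2$\\
Selected variables kept & $\le q$ & $\le2.4\sqrt\kappa$\\
Selected variables may be deleted & $2^{\Theta(q)}$ & $\Theta(\kappa)$\\
\hline
\end{tabular}
\end{center}

\section{Scope of the examples}

The examples do not depend on unequal variances. Replace each $X_j$, $j\le q$, by the two features $(X_j\pm Z_j)/\sqrt2$, each with coefficient $\beta_j/\sqrt2$. Here the $Z_j$ are new independent normal variables with variances $2\mu_+-\Sigma_{jj}$. The new features have a common variance and can be standardized. The numbers $q$ and $|\cA|$ double, the condition number at most doubles, and $\tau$ is unchanged.

The examples do depend on exact cancellations, as do the designs of \citet{FSW09} in which an active variable is marginally independent of the response. For a fixed example, the conclusions survive perturbations of $\Sigma$ of size $o(n^{-1/2})$, which change the law of the sample by $o(1)$ in total variation. We make no claim about generic designs. By Theorem~\ref{thm:kappa}(i), the designs of Theorem~\ref{thm:exp} must have exponentially large condition number, and our guarantee for them requires a correspondingly large sample. We have also not treated deletion by the Lasso, tuning outside the oracle range, or screening sizes below $2q$.

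These worst cases are compatible with the benefits of deletion seen in simulations. They show that those benefits do not extend to the number of iterations. A variable whose coefficient is exactly zero in the current working model can be active, and discarding such variables can turn two passes over the features into exponentially many.

\end{document}
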